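# Variable Selection in High-Dimensional Partially Linear Models When the Smoothing Parameter Is Chosen by Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Zhang and Zhang (2009) proved an oracle property for a local minimizer of least squares with a roughness penalty and a SCAD penalty. Their theory uses a deterministic smoothing parameter, covariates without trend, and $d=o(n^{1/2})$ predictors. We study the global minimizers of a penalized marginal likelihood that chooses the coefficients and the smoothing parameter together. The covariates may have trends in the nonparametric variable, and their centered parts have a well-conditioned covariance matrix. With $q$ nonzero coefficients and $\ell=\log(d\vee n)$, we assume $q\ell=o(n)$ for Gaussian covariates and $q^2\ell=o(n)$ for sub-Gaussian ones. Let $L$ be a Besov-type seminorm, of order one half, of the trends that remain after regression on the active covariates, and let $qL^2/n$ be small. For a suitable SCAD parameter, the true model is selected once its coefficients exceed a multiple of $(\sqrt\ell+L)/\sqrt n$. Here the nonparametric part and the errors need only have bounded mean square. No selector can improve the dependence on $L$. If also $L\to0$, the errors are independent with common variance and bounded third moments, and the nonparametric part is, for example, Riemann integrable, then each nonzero coefficient has the oracle normal limit. Every deterministic smoothing sequence allowed by the earlier theory loses the root-$n$ rate on some models satisfying our conditions.

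**Key words and phrases:** Confounding; Marginal likelihood; Oracle property; Smoothing splines; Smoothly clipped absolute deviation

## 1. Introduction

The partially linear model $Y=X^T\beta+f(T)+\varepsilon$ describes the effects of the covariates $X$ by a vector $\beta$ and leaves the effect of $T$ unspecified. When only a few of the $d$ covariates matter, two quantities must be tuned: the smoothness of the fitted $f$ and the shrinkage applied to $\beta$. Ni, Zhang and Zhang (2009) combined the partial spline (Heckman, 1986) with the SCAD penalty (Fan and Li, 2001). They showed that some local minimizer is sparse and asymptotically normal for fixed $d$, and remains sparse for $d=o(n^{1/2})$. In computation they estimated the smoothing parameter as a variance component. Their theorems, however, treat it as deterministic, and they assume that the mean of $X$ does not depend on $T$.

Later work has enlarged the dimension. Xie and Huang (2009) used polynomial splines with $d^2/n\to0$. Cheng, Zhang and Shang (2015) proved an oracle property for the adaptive lasso partial spline, together with a rate for $f$, when $d=o(n^{1/3})$. For $d\gg n$, Müller and van de Geer (2015), Han, Ren and Zhu (2017) and Yu, Levine and Cheng (2019) obtained rates for lasso-type estimators, and Sherwood and Wang (2016) obtained an oracle local minimizer in quantile regression. These theorems all use a deterministic amount of smoothing. In linear models, Zhang and Zhang (2012) analyzed global minimizers of concave penalized criteria with $q\log d$ of order $n$, where $q$ is the number of nonzero coefficients.

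Data-driven smoothing is delicate when $X$ has a trend in $T$. Rice (1986) showed that the smoothing bias of the partial spline can then exceed its standard error. In fixed dimension, Chen and Shiau (1994) obtained root-$n$ normality under generalized cross-validation, but for two modified estimators. Selection adds a further difficulty. An irrelevant covariate with a trend can stand in for part of $f$, so the selected model and the selected smoothing parameter affect each other.

In this paper we analyze the two choices jointly, for the unmodified double-penalized criterion. We prove that the global minimizers select the true model and, under further conditions on the errors and trends, have the oracle limit distribution. For Gaussian covariates both conclusions allow $q\log(d\vee n)=o(n)$, the usual scaling for linear models. The function $f$ need not be smooth, and the relevant trends need half a derivative. To our knowledge, no earlier oracle theorem for $d>n$ allows the smoothing parameter to be estimated from the data. The main device is to compare a candidate model with the true model at a *different* smoothing parameter, chosen so that the spline absorbs the trend of their difference.

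Section 2 defines the estimator and gives its asymptotic theory. Section 3 gives a lower bound for all procedures and shows that deterministic smoothing does not suffice. Section 4 discusses the limits of the results. Proofs are in the Appendix.

## 2. Likelihood-Tuned Estimators and Their Asymptotics

### 2.1. The Estimators

We observe
$$y_i=x_i^T\beta_0+f(t_i)+\varepsilon_i,\qquad x_i=g(t_i)+z_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $g=(g_1,\dots,g_d)^T$ is an unknown trend and $Ez_i=0$. In matrix form, $Y=X\beta_0+f+\varepsilon$ and $X=G+Z$. We identify a function with its vector of values at the $t_i$. The quantities $d,\beta_0,f,g$ may depend on $n$. Let $S$ be the support of $\beta_0$, $q=|S|\ge1$, $b=\min_{j\in S}|\beta_{0j}|$, and $e=f+\varepsilon$. The Euclidean norm is $\|\cdot\|$. The positive constants $c,C$ depend only on $a$ below and on the constants in our conditions.

Let $K$ be the cubic spline roughness matrix (Green and Silverman, 1994). We write the smoothing parameter as $\lambda_1=N^{-4}$, so that $N$ is of the order of the degrees of freedom. Put $A_N=(I+nN^{-4}K)^{-1}$ and $M_N=I-A_N$. With $J^2(\psi)=\int_0^1(\psi'')^2$,
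$$h^TM_Nh=\min_\psi\Big[\sum_i\{h_i-\psi(t_i)\}^2+nN^{-4}J^2(\psi)\Big].\tag{2.2}$$
The profiled double-penalized criterion of Ni et al. (2009) is
$$Q_N(\beta)=\tfrac12(Y-X\beta)^TM_N(Y-X\beta)+nP(\beta),\qquad P(\beta)=\sum_jp_{\lambda_2}(|\beta_j|).$$
Here $p_{\lambda_2}$ is the SCAD penalty with fixed $a>2$. It is concave and nondecreasing, vanishes at $0$, and equals $p_\infty=(a+1)\lambda_2^2/2$ on $[a\lambda_2,\infty)$.

Let $D_N$ be the geometric mean of the $n-2$ positive eigenvalues of $M_N$. In the mixed model of Ni et al. (2009), integrate out the spline and retain the SCAD term. Up to a constant, minus twice the resulting log-likelihood is $(n-2)\log(\sigma^2/D_N)+2Q_N(\beta)/\sigma^2$. Minimizing over $\sigma^2$ leads to
$$(\hat\beta,\hat N)\in\operatorname*{argmin}_{\beta\in\mathbb R^d,\ N_0\le N\le N_1}F(\beta,N),\qquad F(\beta,N)=2Q_N(\beta)/D_N,\tag{2.3}$$
where $1\le N_0\le N_1\le n$. We set $\hat f=A_{\hat N}(Y-X\hat\beta)$. For fixed $\beta$ and $P=0$, $F$ is the generalized maximum likelihood score of Wahba (1985).

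A minimizer exists. Indeed, $Q_N$ is nonnegative and quadratic on each of finitely many polyhedra, so it attains its minimum (Frank and Wolfe, 1956), and that minimum is continuous in $N$. The main case is a wide interval such as $[N_0,N_1]=[\log n,n]$. Taking $N_0=N_1$ gives deterministic smoothing.

### 2.2. Regularity Conditions

**(C1)** $\int_0^{t_i}u(w)\,dw=i/n$ for a fixed continuous, strictly positive density $u$ on $[0,1]$.

**(C2)** The $z_i$ are i.i.d. and independent of $\varepsilon$. Their covariance matrix $R$ has eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. One of the following holds.

- **(G)** $z_i$ is Gaussian, $\ell=\log(d\vee n)$, and $q\ell=o(n)$.
- **(SG)** $\|v^Tz_i\|_{\psi_2}\le\kappa\|v\|$ for all $v$, $\ell=\log(d\vee n)$, and $q^2\ell=o(n)$.
- **(M)** $d$ is fixed, $z_i$ has bounded fourth moments, and $\ell$ is any sequence with $\ell\to\infty$ and $\ell=o(n)$.

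In cases (SG) and (M), also $\max_{j\in S}\|g_j\|^2\le\kappa n$.

**(C3)** $\Pr(\|f+\varepsilon\|^2\le\kappa n)\to1$.

We next measure the roughness of the trends. Let $\mathcal N$ consist of the numbers $N_12^{-m}$, $m=0,1,\dots$, that exceed $N_0/2$. Put $\omega_{N_1}=1$, and $\omega_\nu=\nu/n$ for the other $\nu\in\mathcal N$. Define the seminorm
$$\rho(h)=\sum_{\nu\in\mathcal N}(\omega_\nu\,h^TM_\nu h)^{1/2}.$$
For $j\le d$, let $\phi_j\in\mathbb R^d$ be the unique vector with
$$(R\phi_j)_k=I(j=k)\ \text{ for }k\in S,\qquad \phi_{jk}=I(j=k)\ \text{ for }k\notin S.$$
Thus $\phi_j^Tz_i$ is proportional to the residual of $z_{ij}$ after linear regression on the other active coordinates. We call $\phi_j^Tg$ a *partial trend*, and put
$$L=\max_{j\le d}\rho(G\phi_j).$$

The following lemma relates these quantities to familiar function classes. The Besov space $B^{1/2}_{2,1}$ consists of the sums $h=\sum_{m\ge0}h_m$ with
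$$\|h_m\|_{L_2}+4^{-m}J(h_m)\le2^{-m/2}a_m,\qquad\sum_ma_m<\infty.$$
Its norm is the infimum of $\sum a_m$ (Bergh and Löfström, 1976).

**Lemma 1**—*Assume (C1) and $N_1=n$.*

a. *$\rho(h)\le C\|h\|_{B^{1/2}_{2,1}}$. If $N_0\to\infty$, then $\rho(h)\to0$ uniformly on compact subsets of $B^{1/2}_{2,1}$.*

b. *If $f$ is a fixed Riemann integrable function and $N_0\to\infty$, then $f^TM_{N_0}f=o(n)$.*

In the setting of Lemma 1 with $N_0\to\infty$, it follows that $L\to0$ if the partial trends are bounded in a Sobolev or Hölder space of order greater than $1/2$. They inherit such a bound from the $g_j$ when $\max_j\|\phi_j\|_1$ is bounded, for example when $q$ is bounded or $R$ is a fixed AR(1) covariance.

### 2.3. Asymptotic Theory: Variable Selection

For a subspace $\mathcal U\subset\mathbb R^d$, define the symmetric matrix $M_N^{\mathcal U}$ by
$$\|w\|_{N,\mathcal U}^2=w^TM_N^{\mathcal U}w=\min_{\delta\in\mathcal U}(w-X\delta)^TM_N(w-X\delta).$$
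It decreases in $N$, annihilates $X\mathcal U$, and satisfies
$$0\preceq M_N^{\mathcal U}\preceq M_N\preceq I,\qquad \operatorname{tr}(M_N-M_N^{\mathcal U})\le\dim\mathcal U.$$
An index set in place of $\mathcal U$ stands for the vectors supported on that set.

The next lemma is deterministic and is the core of the argument.

**Lemma 2**—*Assume (C1). Let $(\hat\beta,\hat N)$ solve (2.3), with $F(\hat\beta,\hat N)\le\kappa_1n$. Put*
$$r=Y-X\hat\beta,\qquad U=\{j\in S:\operatorname{sign}(\beta_{0j})\hat\beta_j\ge a\lambda_2\},$$
*and let $\mathcal U$ be any subspace of the vectors supported on $U$. The following hold, with $C$ depending only on $\kappa_1$ and $u$.*

a. *$|h^TM_N^{\mathcal U}r|\le C\sqrt n\,\rho(h)$ for all $h\in\mathbb R^n$ and $N\in[\hat N,N_1]$.*

b. *If $\hat\beta-\beta_0=v+\delta$ with $\delta$ supported on $S$, then for some $N\in[\hat N,N_1]$,*
$$\tfrac12\|Zv\|_{N,\mathcal U}^2+n\{P(\hat\beta)-qp_\infty\}\le(e-X\delta)^TM_N^{\mathcal U}Zv+C\{\sqrt n\,\rho(Gv)+\rho(Gv)^2\}.\tag{2.4}$$

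Part (a) says that the residual is nearly orthogonal to every function with half a derivative, whatever $f$ may be. Its proof compares $\hat N$ with all finer resolutions, in the spirit of Lepskii (1990). Part (b) resembles the basic inequality of a linear model with design $Z$. The trend enters the last term only through $\rho$, and the penalty can absorb that term.

**Theorem 1**—*Assume (C1)–(C3). There is a constant $C_1$ such that the following holds with probability tending to one. For every $\lambda_2$ with*
$$C_1\frac{\sqrt\ell+L}{\sqrt n}\le\lambda_2\le\min\Big(\frac b{C_1},\frac1{\sqrt q}\Big),\tag{2.5}$$
*every solution of (2.3) satisfies:*

a. *Sparsity: $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)$.*

b. *Oracle fit: $\hat\beta$ minimizes $(Y-X\beta)^TM_{\hat N}(Y-X\beta)$ over the vectors supported on $S$.*

Theorem 1 places no smoothness condition on $f$, and the errors may be dependent or heteroscedastic. Since the result is simultaneous in $\lambda_2$, it also covers any data-driven $\lambda_2$ that falls in the interval (2.5).

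### 2.4. Asymptotic Theory: Estimation

For the limit distribution we add one condition.

**(C4)** The $\varepsilon_i$ are independent, with mean zero, fixed variance $\sigma^2>0$ and uniformly bounded third absolute moments. Moreover, $N_0\to\infty$, $N_0=o(n)$ and $f^TM_{N_0}f=o(n)$.

**Theorem 2**—*Assume (C1)–(C4) and $L=O(1)$. Let $\lambda_2$ be a deterministic sequence satisfying (2.5) and $q\lambda_2^2\to0$. Then any measurable solution of (2.3) has the following properties.*

a. *Rate: $\|\hat\beta-\beta_0\|=O_p(\sqrt{q/n})$.*

b. *Asymptotic normality: for deterministic unit vectors $\gamma\in\mathbb R^q$ with $\rho(G_SR_{SS}^{-1}\gamma)\to0$,*
$$\frac{\sqrt n\,\gamma^T(\hat\beta_S-\beta_{0S})}{\sigma(\gamma^TR_{SS}^{-1}\gamma)^{1/2}}\xrightarrow{d}N(0,1).$$

c. *Prediction: with $\Delta=q+\min_{N_0\le N\le N_1}(f^TM_Nf+N)$,*
$$\hat N+\|X(\hat\beta-\beta_0)+\hat f-f\|^2=O_p(\Delta).$$

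The condition in (b) holds for every coordinate if $L\to0$. If $J(f)$ is bounded and $N_0\le n^{1/5}\le N_1$, then (c) gives mean squared prediction error $O_p(q/n+n^{-4/5})$. The same fit therefore gives the oracle limit for $\beta$ and the oracle rate for prediction. Rates of this kind for marginal likelihood in purely nonparametric models appear in Szabó, van der Vaart and van Zanten (2013) and Serra and Krivobokova (2017).

Take case (M), $G=0$ and $N_0=N_1$. The conditions on the tuning parameters then become $\lambda_1\to0$, $n\lambda_1^{1/4}\to\infty$, $\lambda_2\to0$ and $\sqrt n\lambda_2\to\infty$. We thus recover Theorems 1 and 2 of Ni et al. (2009) for independent errors, now for every global minimizer. Uncorrelated errors alone cannot give (b): multiplying all errors by a common bounded random factor of nonconstant modulus makes the limit a scale mixture.

## 3. Lower Bounds and the Choice of the Smoothing Parameter

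When $\log(d-q)\asymp\ell$, the term $\sqrt{\ell/n}$ in (2.5) is already necessary in linear models (Wainwright, 2009). We now show that the term $L/\sqrt n$ is necessary too.

Let $d\ge2$, $0<\bar L\le\sqrt n$ and $0<\theta\le1$. Let $\mathcal P$ be the class of models (2.1) in which:

- $z_i$ is Gaussian with diagonal covariance, and the errors are i.i.d. centered Gaussian and independent of $Z$;
- all these variances lie in $[1,2]$;
- $q\le2$, $\|f\|^2\le2\theta^2n$ and $L\le\bar L$.

**Theorem 3**—*Every selector $\tilde S$ and every estimator $\tilde\beta$ satisfy*
$$\sup_{\mathcal P:\ b\ge\theta\bar L/(6\sqrt n)}\Pr(\tilde S\ne S)\ge\tfrac12-o(1),$$
$$\sup_{\mathcal P:\ S=\{1,2\},\ b\ge1}\Pr\Big(\|\tilde\beta-\beta_0\|\ge\frac{\theta\bar L}{12\sqrt n}\Big)\ge\tfrac12-o(1).$$

With $\theta=1$, the first bound matches Theorem 1 up to a constant. With $\bar L\to\infty$ and $\theta=\bar L^{-1/2}$, the second shows that no estimator satisfies Theorem 2(a) once the boundedness of $L$ is dropped. The proof uses correlated random perturbations of $f$ and $g$, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

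The next result shows that estimating the smoothing parameter achieves something that no sequence with $\lambda_1\to0$ and $n\lambda_1^{1/4}\to\infty$ can. The bias involved is the one identified by Rice (1986).

**Theorem 4**—*Assume (C1). Let $N_1=n$, $N_0\to\infty$ and $N_0=o(n)$. Let $N_*\to\infty$ be any deterministic sequence with $N_*=o(n)$. There is a sequence of models with $d=q=1$ and $L\to0$ that satisfies the assumptions of Theorem 2 and in which the partial spline estimate $\tilde\beta$ with $\lambda_1=N_*^{-4}$ has $\sqrt n(\tilde\beta-\beta_0)\to\infty$ in probability.*

## 4. Discussion

We have extended the oracle property of double-penalized least squares to a smoothing parameter estimated jointly with the model, to covariates with trends, and to $d\gg n$. Several restrictions remain.

The theorems concern global minimizers, and we give no algorithm that is guaranteed to find one. The iteration of Ni et al. (2009) uses a slightly different variance step, which also integrates out the selected coefficients and omits the SCAD term. We have not analyzed that iteration, nor the choice of $\lambda_2$ by BIC.

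For diverging $d$ we assume Gaussian or sub-Gaussian covariates, whereas Theorems 3 and 4 of Ni et al. (2009) assume only finite moments. We do not know whether $q^2\ell=o(n)$ can be weakened for general sub-Gaussian covariates. Finally, our Theorem 3 is a worst case over rough $f$. When $f$ is smooth and the trends are rough, signals weaker than (2.5) may be detectable.

## Appendix: Proofs

Throughout, $n$ is large. Under (C1), the positive eigenvalues $\mu_1\le\dots\le\mu_{n-2}$ of $nK$ satisfy $ck^4\le\mu_k\le Ck^4$ (Speckman, 1985; Utreras, 1988). The corresponding eigenvalues of $M_N$ are $m_k(N)=\mu_k/(N^4+\mu_k)$. Let $\Pi$ project onto the eigenvectors with $k\ge n/2$. We first record two auxiliary lemmas.

**Lemma 3**—*For $1\le N\le n$:*

a. *$\operatorname{tr}A_N\le CN$, $1-D_N\le CN/n$ and $D_N\ge c$;*

b. *$M_N\succeq c\Pi$;*

c. *$n(1-D_N)-\operatorname{tr}A_N\ge c_0N-C$ for a constant $c_0>0$.*

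*Proof.* Comparison with integrals gives $\sum_k(1-m_k)\le CN$ and $\sum_k\log(1+N^4/\mu_k)\le CN$. This proves (a). For $k\ge n/2$ we have $m_k\ge c'$ for a constant $c'>0$, which proves (b).

For (c), let $\bar s$ be the average of the $\sqrt{m_k}$. The arithmetic–geometric mean inequality gives $D_N\le\bar s^2$. Hence
$$n(1-D_N)-\operatorname{tr}A_N=\sum_km_k-nD_N\ge\sum_k(\sqrt{m_k}-\bar s)^2-2.$$
For a small constant $c''>0$, all $k\le c''N$ have $m_k\le c'/4$. Pair these indices with distinct indices $k\ge n/2$. Each pair contributes at least $c'/8$ to the last sum. ∎

**Lemma 4**—*Let $\zeta$ have independent centered coordinates. Let $B_N$ be a continuous, monotone, deterministic family of matrices with $0\preceq B_N\preceq I$, and let $w$ be a fixed vector. Put $s^2=\sup_Nw^TB_Nw$. If $\|\cdot\|_*$ is the $L_3$ norm or the $\psi_2$ norm, then*
$$\Big\|\sup_N|\zeta^TB_Nw|\Big\|_*\le Cs\max_i\|\zeta_i\|_*.$$

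*Proof.* By monotonicity, $\|(B_N-B_{N'})w\|^2\le|w^TB_Nw-w^TB_{N'}w|$. The curve $\{B_Nw\}$ therefore lies in the ball of radius $s$ and is covered by $1+s^2/\eta^2$ balls of radius $\eta$. Also $\|\zeta^Tx\|_*\le C\|x\|\max_i\|\zeta_i\|_*$ for every fixed $x$. By chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4), it suffices to note that
$$\int_0^s(1+s^2/\eta^2)^{1/3}d\eta\le Cs,\qquad\int_0^s\{\log(2+s^2/\eta^2)\}^{1/2}d\eta\le Cs.\qquad∎$$

### Proof of Lemma 1

The spacings of the $t_i$ are of order $1/n$. Hence
$$n^{-1}\sum_i\psi(t_i)^2\le C\big(\|\psi\|_{L_2}^2+n^{-1}\|\psi\|_{L_2}\|\psi'\|_{L_2}\big).$$
The interpolation inequality for derivatives gives $\|h_m'\|_{L_2}\le C2^{m/2}a_m$. In particular $\sup|h_m|\le Ca_m$, so the series for $h$ converges uniformly. Taking $\psi=0$ or $\psi=h_m$ in (2.2) gives
$$\omega_\nu h_m^TM_\nu h_m\le Ca_m^2\min\{\nu/2^m+\nu/n,\ (2^m/\nu)^3\}.$$
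Use the first bound for $\nu\le2^m$ and the second for $\nu>2^m$. This yields $\rho(h_m)\le Ca_m\min\{1,(2^m/N_0)^{3/2}\}$. Summing over $m$ proves the bound in (a), and dominated convergence gives $\rho(h)\to0$. The bound makes the seminorms equicontinuous, so the convergence is uniform on compact sets.

For (b), (2.2) gives $\limsup n^{-1}f^TM_{N_0}f\le\int(f-\psi)^2u$ for every smooth $\psi$. The right side can be made arbitrarily small. ∎

### Proof of Lemma 2

Write $\hat F=F(\hat\beta,\hat N)$. The penalty is maximal at each coordinate in $U$, so $P(\hat\beta+\delta')\le P(\hat\beta)$ for $\delta'\in\mathcal U$. Comparing $(\hat\beta,\hat N)$ with these vectors gives
$$\hat FD_N\le\|r\|_{N,\mathcal U}^2+2nP(\hat\beta)\quad\text{for all }N\in[N_0,N_1].\tag{A1}$$
Equality holds at $\hat N$, because $\|r\|_{\hat N,\mathcal U}^2\le r^TM_{\hat N}r$. By Lemma 3(a), for $N\ge\hat N$,
$$r^T(M_{\hat N}^{\mathcal U}-M_N^{\mathcal U})r\le\hat F(D_{\hat N}-D_N)\le CN,\qquad\|r\|_{\hat N,\mathcal U}^2\le Cn.\tag{A2}$$

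*Part (a).* Let $\nu(N)$ be the point of $\mathcal N$ in $(N/2,N]$. Write $M_N^{\mathcal U}=\sum_{\nu\ge\nu(N)}B_\nu$, where
$$B_{N_1}=M_{N_1}^{\mathcal U},\qquad B_\nu=M_{\nu\vee N}^{\mathcal U}-M_{2\nu}^{\mathcal U}\quad(\nu<N_1).$$
Then $0\preceq B_\nu\preceq M_\nu$, and (A2) gives $r^TB_\nu r\le Cn\omega_\nu$. By the Cauchy–Schwarz inequality, $|h^TB_\nu r|\le C\sqrt n(\omega_\nu h^TM_\nu h)^{1/2}$. Summing over $\nu$ proves (a).

*Part (b).* Put $h=Gv$ and $\rho=\rho(h)$, and choose
$$N=\max\{\hat N,\min(\sqrt n\rho,N_1)\}.$$
Either $N=\hat N$ or $N\le\sqrt n\rho$. In both cases $\hat F(D_{\hat N}-D_N)\le C\sqrt n\rho$. The vectors $\beta_0+\delta+\delta'$ with $\delta'\in\mathcal U$ have penalty at most $qp_\infty$. Comparing with them at this $N$ gives
$$\|r\|_{N,\mathcal U}^2+2nP(\hat\beta)\le\hat FD_{\hat N}\le\|e-X\delta\|_{N,\mathcal U}^2+2nqp_\infty+C\sqrt n\rho.$$
Since $e-X\delta=r+Zv+h$, expansion gives
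$$\|e-X\delta\|_{N,\mathcal U}^2-\|r\|_{N,\mathcal U}^2=2(e-X\delta)^TM_N^{\mathcal U}Zv-\|Zv\|_{N,\mathcal U}^2+2h^TM_N^{\mathcal U}r+\|h\|_{N,\mathcal U}^2.$$
Part (a) bounds the third term by $C\sqrt n\rho$. The fourth is at most $\rho^2/\omega_{\nu(N)}$. This equals $\rho^2$ if $N=N_1$. Otherwise $N\ge\sqrt n\rho$, and it is at most $2n\rho^2/N\le2\sqrt n\rho$. This proves (2.4). ∎

For the remaining proofs, put $\Phi=(\phi_1,\dots,\phi_d)$, $\Xi=Z\Phi$ and $\xi_j=Z\phi_j$. Every $v$ equals $\Phi\alpha$, where $\alpha_j=(Rv)_j$ for $j\in S$ and $\alpha_j=v_j$ for $j\notin S$. By (C2), both $\Phi$ and $\Phi^{-1}$ have bounded operator norm. Moreover,
$$\rho(G\Phi\alpha)\le L\|\alpha\|_1.\tag{A3}$$

**Lemma 5**—*Under (C1)–(C3), the following hold with probability tending to one, for all $N\in[N_0,N_1]$.*

a. *In case (G), for all $W\subset S$ and all $\alpha$ vanishing on $W$, with $m=q-|W|$,*
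$$|e^TM_N^W\Xi\alpha|\le C\sqrt{n\ell}\,(\|\alpha\|_1+\sqrt m\|\alpha\|),\tag{A4}$$
$$\|\Xi\alpha\|_{N,W}^2\ge cn\|\alpha\|^2-C\ell\|\alpha\|_1^2.\tag{A5}$$

b. *In cases (SG) and (M), (A5) holds with $W=\emptyset$. Also,*
$$|(Z\phi)^TM_Ne|+\max_{k\in S}\big|(Z\phi)^TM_NX_k-(R\phi)_k\operatorname{tr}M_N\big|\le C\sqrt{n\ell}\tag{A6}$$
*for $\phi=\phi_1,\dots,\phi_d$, and for one further prescribed vector $\phi$ of bounded norm.*

*Proof.* Condition on $\varepsilon$ with $\|e\|^2\le\kappa n$.

*Case (G).* The columns $\xi_j$, $j\notin W$, are uncorrelated with $Z_W$. They are therefore independent of the whole family $M_N^W$. For a fixed unit $\alpha$ vanishing on $W$, Lemma 4 gives
$$\Pr\Big(\sup_N|e^TM_N^W\Xi\alpha|>Cx\sqrt n\Big)\le2\exp(-x^2).$$
For each $m$, take a union bound over the sets $W$, over supports of size at most $m+1$, and over $1/2$-nets of the corresponding unit spheres. There are at most $\exp\{C(m+1)\ell\}$ choices, so we take $x^2$ to be a large multiple of $(m+1)\ell$. The supremum is a seminorm in $\alpha$. It is therefore at most $C\{n(m+1)\ell\}^{1/2}\|\alpha\|$ for all $(m+1)$-sparse $\alpha$ vanishing on $W$, simultaneously in $m$ and $W$.

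Split a general $\alpha$ into blocks of size $m+1$ in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|\alpha\|+\|\alpha\|_1/\sqrt{m+1}$. This proves (A4).

By Lemma 3(b), $\|w\|_{N,W}^2$ is at least $c$ times the squared distance from $w$ to $\ker\Pi+\operatorname{span}X_W$. Given $Z_W$, project $(\xi_j)_{j\notin W}$ onto the orthogonal complement of this space. In an orthonormal basis, we obtain a matrix $H$ with $n'\ge n/3$ independent $N(0,\Sigma)$ rows, where the eigenvalues of $\Sigma$ lie in $[c,C]$. By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-C\exp(-cn')$,
$$\|H\alpha\|\ge\tfrac14\sqrt{n'}\|\Sigma^{1/2}\alpha\|-9(\max_j\Sigma_{jj}\log d)^{1/2}\|\alpha\|_1\quad\text{for all }\alpha.$$
Since $q=o(n)$, a union bound over the $2^q$ sets $W$ proves (A5).

*Case (SG).* Lemma 4 and a union bound control $(Z\phi)^TM_Ne$ and $(Z\phi)^TM_Ng_k$. For $(Z\phi)^TM_NZ_k$, let $\Pi_l$ project onto the eigenvectors $l,\dots,n-2$. Then $M_N=\sum_l(m_l-m_{l-1})\Pi_l$ with $m_0=0$, and the weights are nonnegative with sum at most one.

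For a vector $\zeta$ with independent centered coordinates of bounded $\psi_2$ norm, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\Pr\big(|\zeta^T\Pi_l\zeta-E\zeta^T\Pi_l\zeta|>x\big)\le2\exp\{-c\min(x^2/n,x)\}.$$
Apply this to $\zeta=Z\phi\pm Z_k$, with $x$ a large multiple of $\sqrt{n\ell}$. Polarization and a union bound over $\phi,k,l$ prove (A6).

Next put $\Gamma=\Xi^T\Pi\Xi-E\,\Xi^T\Pi\Xi$, and fix a small $\eta>0$. The same inequality and a net argument give $|\alpha^T\Gamma\alpha|\le\eta n$ for all $2s$-sparse unit vectors, where $s=\lfloor c_\eta n/\ell\rfloor$ and $c_\eta>0$ is small. By Lemma 12 in the supplement to Loh and Wainwright (2012), this implies
$$|\alpha^T\Gamma\alpha|\le27\eta n(\|\alpha\|^2+\|\alpha\|_1^2/s)\quad\text{for all }\alpha.$$
Together with Lemma 3(b), this gives (A5).

*Case (M).* The linear forms are $O_p(\sqrt n)$, uniformly in $N$, by Lemma 4. If $\zeta$ has i.i.d. centered coordinates with bounded fourth moments, then $\operatorname{var}(\zeta^TB\zeta)\le C\|B\|_F^2$ for symmetric $B$. Also $\|dM_N/dN\|_F=4\|A_NM_N\|_F/N\le CN^{-1/2}$. Integrating from $N=1$ gives
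$$E\sup_N|\zeta^TM_N\zeta-E\zeta^TM_N\zeta|\le C\sqrt n.$$
Both assertions follow by polarization, since $d$ is fixed, $\ell\to\infty$ and $\operatorname{tr}M_N\ge cn$. ∎

### Proof of Theorem 1

Work on the events of (C3) and Lemma 5, which do not depend on $\lambda_2$. Write $\lambda=\lambda_2$ and $\eta=1/C_1$. No constant $c$ or $C$ below depends on $\eta$.

Since $q\lambda^2\le1$, we have $F(\hat\beta,\hat N)\le F(\beta_0,N_0)\le Cn$. Thus Lemma 2 applies, and $P(\hat\beta)\le C$. With $U$ as in that lemma, put
$$k=q-|U|,\qquad\pi=\sum_{j\notin S}p_\lambda(|\hat\beta_j|)/p_\infty.$$
The number $\pi$ measures the false selections, like the capped-$\ell_1$ sparsity of Zhang and Zhang (2012). We have
$$P(\hat\beta)-qp_\infty\ge(\pi-k)p_\infty,\qquad(q+\pi)\lambda^2\le C.$$

*Step 1: absorbing the error terms.* Let $W\subset U$ and $m=q-|W|\ge k$. Let $\delta$ be the $R$-orthogonal projection of $\hat\beta-\beta_0$ onto the vectors supported on $W$. Write $v=\hat\beta-\beta_0-\delta=\Phi\alpha$. Then $\alpha$ vanishes on $W$, and $\alpha_j=\hat\beta_j$ for $j\notin S$.

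At most $\pi$ coordinates outside $S$ have $|\hat\beta_j|\ge a\lambda$. By concavity, each of the others satisfies $|\hat\beta_j|\le a\lambda p_\lambda(|\hat\beta_j|)/p_\infty$. Hence
$$\|\alpha\|_1\le(\sqrt m+\sqrt\pi)\|\alpha\|+a\lambda\pi.$$
Suppose that
$$c\|\alpha\|^2+(\pi-k)p_\infty\le C\eta\lambda(\|\alpha\|_1+\sqrt m\|\alpha\|)+C\eta^2\lambda^2\|\alpha\|_1^2.\tag{A7}$$
By the bound on $\|\alpha\|_1$ and by $(m+\pi)\lambda^2\le C$, the right side is at most $C\eta\{\|\alpha\|^2+(m+\pi)\lambda^2\}$. For small $\eta$, (A7) therefore implies
$$\|\alpha\|^2+\pi\lambda^2\le Cm\lambda^2.\tag{A8}$$

*Step 2: (A7) holds with $W=U$.* In case (G), apply (2.4) with $\mathcal U$ the vectors supported on $U$. Then $M_N^UX\delta=0$. Inserting (A3)–(A5) and $(\sqrt\ell+L)/\sqrt n\le\eta\lambda$ gives (A7).

In cases (SG) and (M), use $\mathcal U=\{0\}$. For $W\subset U$, the centering term $(R\phi_j)_l$ in (A6) vanishes when $j\notin W$ and $l\in W$. Hence
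$$|(e-X\delta)^TM_N\Xi\alpha|\le C\sqrt{n\ell}\,(1+\|\delta\|_1)\|\alpha\|_1.$$
First take $W=\emptyset$, so that $\delta=0$. Then (2.4), (A3) and (A5) give (A7), and (A8) yields $\|\hat\beta-\beta_0\|\le C\lambda\sqrt q$.

Next take $W=U$. Since $\delta$ is an $R$-orthogonal projection,
$$\|\delta\|_1\le C\sqrt q\|\hat\beta-\beta_0\|\le Cq\lambda.$$
As $q^2\ell=o(n)$, we have $\sqrt{\ell/n}\,\|\delta\|_1\le\eta\lambda$ for large $n$. Thus (A7) holds again.

*Step 3: conclusion.* Take $W=U$, so that $m=k$. For $j\in S\setminus U$ we have $|v_j|=|\hat\beta_j-\beta_{0j}|\ge b-a\lambda$. By (A8),
$$k(b-a\lambda)^2\le\|v\|^2\le Ck\lambda^2.$$
Since $b\ge C_1\lambda$, this forces $k=0$ when $C_1$ is large. Then (A8) gives $\pi=0$, which proves (a). Now $U=S$, and equality in (A1) at $\hat N$ gives $r^TM_{\hat N}r=\|r\|_{\hat N,S}^2$. This is (b). ∎

### Proof of Theorem 2

Work on the event of Theorem 1, and put $\hat v=\hat\beta-\beta_0$. The normal equations are $X_S^TM_{\hat N}r=0$. They imply that $M_{\hat N}r=M_{\hat N}^{\mathcal U}r$ for every subspace $\mathcal U$ of vectors supported on $S$. We prove (c) first.

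*Part (c).* Write $H_N=M_N^S$ and $B(N)=f^TH_Nf$. The family $H_N$ depends only on $X$, on which we condition in the next two bounds.

Let $V_l=\sup\{|\varepsilon^TH_Nf|:B(N)\le2^l\}$ for $l\ge0$. Lemma 4 gives $EV_l^3\le C2^{3l/2}$, so $\sup_l2^{-2l/3}V_l$ has a bounded third moment. By Young's inequality, uniformly in $N$,
$$2|\varepsilon^TH_Nf|\le\tfrac12B(N)+O_p(1).\tag{A9}$$

We next show that for each $\eta>0$, with probability tending to one,
$$\varepsilon^T(I-H_N)\varepsilon\le\sigma^2\operatorname{tr}A_N+\eta N+Cq\quad\text{for all }N\in[N_0,N_1].\tag{A10}$$
For a fixed matrix $0\preceq T\preceq I$,
$$E|\varepsilon^TT\varepsilon-\sigma^2\operatorname{tr}T|^{3/2}\le C(1+\operatorname{tr}T).$$
This follows from the inequality of von Bahr and Esseen (1965) for the diagonal terms and from a variance bound for the others. Since $\operatorname{tr}(I-H_N)\le\operatorname{tr}A_N+q$, a deviation greater than $\vartheta(N+q)$ has probability at most $C\vartheta^{-3/2}N^{-1/2}$. For fixed $\vartheta\in(0,1)$, these probabilities sum to $o(1)$ over the distinct points $\min\{N_0(1+\vartheta)^l,N_1\}$, $l\ge0$. Between these points, use the monotonicity of $H_N$ and $\operatorname{tr}A_{(1+\vartheta)N}\le(1+\vartheta)^4\operatorname{tr}A_N$. Taking $\vartheta$ small proves (A10).

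Put $T_n=\|\varepsilon\|^2+2nqp_\infty=n\sigma^2\{1+o_p(1)\}$. By (A1), $\hat N$ minimizes
$$\{T_n-\varepsilon^T(I-H_N)\varepsilon+2\varepsilon^TH_Nf+B(N)\}/D_N.$$
Evaluate this at the $N$ that defines $\Delta$. By (A9) and Lemma 3(a), the minimum is at most $T_n+O_p(\Delta)$. Multiplying by $D_{\hat N}$ and using (A9) again gives
$$T_n(1-D_{\hat N})-\varepsilon^T(I-H_{\hat N})\varepsilon+\tfrac12B(\hat N)\le O_p(\Delta).$$
The first term is $n\sigma^2(1-D_{\hat N})+o_p(1)\hat N$. Lemma 3(c) and (A10), with $\eta=c_0\sigma^2/2$, now give $\hat N+B(\hat N)=O_p(\Delta)$.

Finally, the vector of prediction errors is $\varepsilon-M_{\hat N}r=(I-H_{\hat N})\varepsilon-H_{\hat N}f$. Its squared norm is at most $2\varepsilon^T(I-H_{\hat N})\varepsilon+2B(\hat N)=O_p(\Delta)$. This proves (c).

*An estimating equation.* For a unit $\gamma\in\mathbb R^q$, let $\phi$ equal $R_{SS}^{-1}\gamma$ on $S$ and zero elsewhere. Put
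$$\xi=Z\phi,\qquad h=G\phi,\qquad s^2=\gamma^TR_{SS}^{-1}\gamma\in[c,C].$$
In case (G), let $\mathcal U$ consist of the $\delta$ supported on $S$ with $\gamma^T\delta_S=0$. In the other cases, let $\mathcal U=\{0\}$. In every case $\xi$ is independent of $\varepsilon$ and of the family $M_N^{\mathcal U}$.

The normal equations give $\xi^TM_{\hat N}r=-h^TM_{\hat N}r$. By Lemma 2(a),
$$|\xi^TM_{\hat N}^{\mathcal U}X\hat v-\xi^TM_{\hat N}^{\mathcal U}e|\le C\sqrt n\rho(h).\tag{A11}$$
In case (G), $\hat v-(\gamma^T\hat v_S/s^2)\phi\in\mathcal U$. Hence
$$\xi^TM_{\hat N}^{\mathcal U}X\hat v=s^{-2}(\gamma^T\hat v_S)\,\xi^TM_{\hat N}^{\mathcal U}(\xi+h).\tag{A12}$$
We also use that $\|h\|_{\hat N,\mathcal U}^2\le2n\rho(h)^2/N_0$, which is $o(n)$ when $\rho(h)$ is bounded.

*Part (a).* Take $\gamma$ to be the coordinate vector of $j\in S$, so that $\phi=\phi_j$ and $\rho(h)\le L$. Let $T_j=\sup_N|\xi_j^TM_N^{\mathcal U}e|$. By Lemma 4, $E(T_j^2\mid\varepsilon)\le C\|e\|^2$, so $\sum_{j\in S}T_j^2=O_p(qn)$.

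In case (G), (A5) and the Cauchy–Schwarz inequality give $\xi_j^TM_{\hat N}^{\mathcal U}(\xi_j+G\phi_j)\ge cn$ for all $j\in S$. Then (A11) and (A12) give $n|\hat v_j|\le C(T_j+\sqrt n)$, which proves (a).

In the other cases, (A6) and (A11) give
$$n|\hat v_j|\le C\big(T_j+\sqrt n+\sqrt{n\ell}\,\|\hat v\|_1\big).$$
Summing over $j\in S$ and using $q^2\ell=o(n)$ yields $\|\hat v\|_1=O_p(q/\sqrt n)$. Substituting this back proves (a).

*Part (b).* By (C4), $\Delta=o(n)$. By (c), $\hat N\le N':=\min(N_1,\sqrt{n\Delta})=o(n)$ with probability tending to one. Note that $\operatorname{tr}(I-M_{N'}^{\mathcal U})\le C(N'+q)=o(n)$. Lemma 4, applied conditionally, gives
$$\sup_N|\xi^TM_N^{\mathcal U}f|=O_p\{(f^TM_{N_0}f)^{1/2}\}=o_p(\sqrt n),$$
$$\sup_{N\le N'}|\xi^T(I-M_N^{\mathcal U})\varepsilon|=O_p\big[\{\varepsilon^T(I-M_{N'}^{\mathcal U})\varepsilon\}^{1/2}\big]=o_p(\sqrt n).$$
Therefore $\xi^TM_{\hat N}^{\mathcal U}e=\xi^T\varepsilon+o_p(\sqrt n)$.

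In case (G), monotonicity gives $0\le\xi^T(I-M_{\hat N}^{\mathcal U})\xi\le\xi^T(I-M_{N'}^{\mathcal U})\xi=o_p(n)$. Also $\xi^TM_{\hat N}^{\mathcal U}h=o_p(n)$ and $\|\xi\|^2=ns^2\{1+o_p(1)\}$. Hence (A12) equals $n\gamma^T\hat v_S\{1+o_p(1)\}$.

In the other cases, (A6) and the bound on $\|\hat v\|_1$ give
$$\xi^TM_{\hat N}X\hat v=\gamma^T\hat v_S\operatorname{tr}M_{\hat N}+O_p(q\sqrt\ell)=n\gamma^T\hat v_S\{1+o_p(1)\}+o_p(\sqrt n).$$
Since $\rho(h)\to0$, (A11) yields in every case
$$\sqrt n\,\gamma^T\hat v_S\{1+o_p(1)\}=n^{-1/2}\xi^T\varepsilon+o_p(1).$$
The summands of $\xi^T\varepsilon$ are independent and centered, with variance $\sigma^2s^2$ and bounded third moments. Lyapunov's theorem completes the proof. ∎

### Proof of Theorem 3

Put $\tau=\bar L/(5\sqrt n)\le1/5$, and draw $\zeta\sim N(0,I_n)$. Given $\zeta$, consider the model with $\beta_0=(1,0,\dots,0)^T$, $R=I$, $\sigma^2=1$, $f=\theta\zeta$, $g_2=\tau\zeta$, and all other trends zero. The event $\|\zeta\|^2\le2n$ has probability tending to one. On this event the model belongs to $\mathcal P$, because
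$$L=\rho(\tau\zeta)\le\tau\sqrt{2n}\sum_{m\ge0}2^{-m/2}\le\bar L.$$

After averaging over $\zeta$, the observations are i.i.d. Gaussian. Their law is exactly that of the model with $f=0$, $G=0$ and
$$R_{22}=1+\tau^2,\qquad\sigma^2=1+\frac{\theta^2}{1+\tau^2},\qquad\beta_{02}=\frac{\theta\tau}{1+\tau^2}\ge\frac{\theta\bar L}{6\sqrt n},$$
all other parameters being unchanged. This model also belongs to $\mathcal P$. The two supports differ, so the two error probabilities of any selector sum to at least one. This proves the first bound.

For the second bound, add one to $\beta_{02}$ in both models. The laws remain equal, both supports are $\{1,2\}$, and the two coefficient vectors are at distance at least $\theta\bar L/(6\sqrt n)$. The same argument applies. ∎

### Proof of Theorem 4

Let $z_i$ and $\varepsilon_i$ be independent standard normal variables, and take $\beta_0=1$ and $\lambda_2=n^{-1/4}$. Let $\psi$ be an eigenvector of $nK$ for $\mu_k$, with $k=\lfloor N_*\rfloor$ and $\|\psi\|^2=n$. Put
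$$\theta=(N_*/n)^{1/8},\qquad f=\theta\psi,\qquad g=\theta N_*^{-1/2}\psi.$$
Then $\|f\|^2=o(n)$, and
$$L=\rho(g)\le C\theta\sum_{\nu\in\mathcal N}(\nu/N_*)^{1/2}\min\{1,(N_*/\nu)^2\}\le C\theta\to0.$$
Thus the assumptions of Theorem 2 hold.

The partial spline estimate satisfies $\tilde\beta-1=X^TM_{N_*}(f+\varepsilon)/X^TM_{N_*}X$. The denominator is positive and $O_p(n)$. The numerator is $g^TM_{N_*}f+O_p(\sqrt n)$, and
$$g^TM_{N_*}f=\theta^2nN_*^{-1/2}m_k(N_*)\ge c\sqrt n\,(n/N_*)^{1/4}.$$
Hence $\sqrt n(\tilde\beta-1)\to\infty$ in probability. ∎
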